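# Near-optimal quantum query lower bounds for approximating maximum cut, sparsest cut and minimum bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apers and de Wolf sparsify a weighted graph with $n$ vertices and $m$ edges using $\widetilde O(\sqrt{mn}/\varepsilon)$ quantum queries, and ask whether any application of their algorithm needs that many. We show that three do. For $\varepsilon$ between $\sqrt{n/m}$ and a small constant, estimating the value of a maximum cut, a sparsest cut or a minimum bisection within a factor $1\pm\varepsilon$ has quantum query complexity $\widetilde\Theta(\sqrt{mn}/\varepsilon)$ in the weighted adjacency array model. For $\varepsilon$ between $2/\sqrt n$ and a small constant, the complexity in the adjacency matrix model is $\widetilde\Theta(n^{3/2}/\varepsilon)$, even for unweighted graphs. For unweighted graphs in the array model and small $\varepsilon\ge\sqrt{(\log n)/n}$ we prove a lower bound of $\Omega(n/\varepsilon^2)$, which for maximum cut matches classical sampling.

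## 1 Introduction

An $\varepsilon$-cut sparsifier of a graph is a reweighted subgraph in which every cut keeps its weight up to a factor $1\pm\varepsilon$. Apers and de Wolf [AdW19] gave a quantum algorithm that constructs one with $\widetilde O(\sqrt{mn}/\varepsilon)$ queries in the adjacency array model and $\widetilde O(n^{3/2}/\varepsilon)$ queries in the adjacency matrix model. Once the sparsifier is known, any cut problem can be solved approximately without further queries.

They also proved a matching lower bound. Its proof depends on the size of the output: a sparsifier must reveal about $n/\varepsilon^2$ hidden edges. This says nothing about applications whose output is a single number, and such applications can be much cheaper. Apers and Lee [AL21] compute the edge connectivity of a simple graph *exactly* with $\widetilde O(\sqrt{mn})$ queries. The first open question in [AdW19, Section 1.5] is whether the lower bound extends to any of the applications.

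We answer this question positively. For maximum cut, sparsest cut and minimum bisection, and for small $\varepsilon$, constructing the whole sparsifier is a query-optimal way of estimating the optimum, up to logarithmic factors.

## 2 Quantum query complexity of maximum cut, sparsest cut and minimum bisection

Let $G$ have an even number $n$ of vertices and nonnegative edge weights. Write $\mathrm{val}(S)$ for the weight of the edges between $S$ and its complement $\bar S$. The three *cut problems* ask for
$$\max_S \mathrm{val}(S),\qquad \min_{\emptyset\ne S\ne V}\frac{\mathrm{val}(S)}{|S||\bar S|},\qquad \min_{|S|=n/2}\mathrm{val}(S).$$
An algorithm $\varepsilon$-approximates a problem if, with probability at least $2/3$, it outputs the optimum up to a factor $1\pm\varepsilon$. In the adjacency array model a query returns the degree of a vertex, or its $i$-th neighbor and the weight of that edge. In the adjacency matrix model it returns the weight of a pair of vertices.

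**Theorem 1.** *There is a constant $\varepsilon_0>0$ such that the following holds whenever $\sqrt{n/m}\le\varepsilon\le\varepsilon_0$ and $m\le n^2/\log(1/\varepsilon)$. A quantum algorithm that $\varepsilon$-approximates any one of the three cut problems on weighted graphs with $n$ vertices and $m$ edges must make $\Omega(\sqrt{mn}/\varepsilon)$ queries, in either model. This holds even if the edge set is known in advance and all weights are $0$ or $1$.*

The same bound holds for finding an approximately optimal cut (Section 5.3). The restriction on $m$ can be dropped at the cost of a factor $\log(1/\varepsilon)$. Together with the algorithm of [AdW19], this gives the following.

**Corollary 2.** *Let $\varepsilon$ be at most a sufficiently small constant. The quantum query complexity of $\varepsilon$-approximating each of the three cut problems is*

- *$\widetilde\Theta(\sqrt{mn}/\varepsilon)$ in the weighted adjacency array model, if $m\le\binom n2$ and $\varepsilon\ge\sqrt{n/m}$;*
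- *$\widetilde\Theta(n^{3/2}/\varepsilon)$ in the adjacency matrix model, for weighted or unweighted graphs, if $\varepsilon\ge 2/\sqrt n$.*

The earlier quantum lower bounds that we know of do not give this dependence on $\varepsilon$. The connectivity bound of Dürr, Heiligman, Høyer and Mhalla [DHHM06] gives $\Omega(n^{3/2})$ for sparsest cut in the matrix model. The bounds in [AL21, LRL26] are for exact minimum cuts. Apers, Magniez, Sen and Szabó [AMSS24], following Bogdanov, Obata and Trevisan [BOT02], prove $\Omega(n)$ for constant-accuracy problems on bounded-degree graphs.

For unweighted graphs in the array model we obtain a bound that is linear in the number of edges.

**Theorem 3.** *Let $\sqrt{(\log n)/n}\le\varepsilon\le\varepsilon_0$. A quantum algorithm that $\varepsilon$-approximates any one of the three cut problems on simple unweighted graphs with $O(n/\varepsilon^2)$ edges must make $\Omega(n/\varepsilon^2)$ adjacency array queries.*

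A classical algorithm can read all degrees and sample $O(n/\varepsilon^2)$ uniform edges. By Hoeffding's inequality and a union bound, this estimates every cut to within $\varepsilon m/2$, and a maximum cut has at least $m/2$ edges. So in this setting quantum queries save at most a constant factor for maximum cut. Garg, He and Papakonstantinou [GHP26] proved a classical $\Omega(n/\varepsilon^2)$ bound for outputting a near-optimal *partition*. We are not aware of an earlier proof of Theorem 3, which concerns the value, even for classical algorithms.

Our construction also applies to the dense estimation problem of Goldreich, Goldwasser and Ron [GGR98].

**Corollary 4.** *For sufficiently small $\delta>0$ and $n\ge\delta^{-2}$, estimating the maximum cut of an unweighted graph to within $\pm\delta n^2$ requires $\Omega(\delta^{-4}/\log^3(1/\delta))$ quantum adjacency matrix queries.*

He [He26] gives a nonadaptive classical algorithm with $O(\delta^{-4})$ queries (see also [BK26]), and a cubic lower bound for adaptive classical algorithms. Corollary 4 shows that the exponent is 4 for both adaptive and quantum algorithms.

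The hard graphs have degree about $d\approx1/\varepsilon^2$ on average. They are built from $R\approx n$ rows, each containing $d$ unknown literals, and each literal is one of $2s$ candidates, where $s\approx m/(nd)$. We plant a large cut by biasing each row slightly towards or against a hidden assignment $y$. The directions of these biases look independent on any small constant fraction of the rows.

If $y$ were known, quantum counting would measure the relevant statistic of a row with $O(\sqrt{ds})$ queries, for a total of $\widetilde O(\sqrt{mn})$. The extra factor $\sqrt d$ must therefore come from hiding $y$. We attach to each row an operator that measures how much the algorithm knows about that row *in the direction $y$*. A query changes this operator by $O(1/\sqrt{ds})$. The change matters only on the part of the state that already knows $\Omega(R)$ rows in the direction $y$, and for random $y$ that part has norm at most $1/\sqrt d$. This gives the bound $Rd\sqrt s\approx\sqrt{mn}/\varepsilon$.

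Several ingredients come from earlier work.

- Tracking knowledge under a uniform input and then changing the input distribution follows Zhandry [Zha19] and Belovs [Bel26]. We also use a gradual cutoff as in [BŠ13] and an exponential potential as in [Špa08].
- Limited independence from parity constraints is used in [BOT02, AMSS24]. Planting a solution that low-order statistics do not reveal is studied in [BKW20].
- Using one vertex for each sign pattern of a constraint is adapted from Feige [Fei02].

Our results concern query complexity at small $\varepsilon$. We leave open the complexity of the coarse approximations that are computable in polynomial time, and whether the condition $m\le n^2/\log(1/\varepsilon)$ can be removed from Theorem 1 without loss.

## 3 Quantum lower bound for detecting a hidden bias

Let $J$ be a set of variables. A *literal* is a symbol $\pm j$ with $j\in J$, and an assignment $y\in\{\pm1\}^J$ gives it the value $y(\pm j)=\pm y_j$.

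There are $R$ *rows*, each with $d$ *cells*. Cell $(v,i)$ comes with a known set of $s$ variables, whose $2s$ literals form the set $\Sigma_{v,i}$. We assume that the rows are partitioned into *bundles* of $q$ rows, and that the $qd$ cells of a bundle have pairwise disjoint sets of variables.

An input $\omega$ chooses a literal $\omega_{v,i}\in\Sigma_{v,i}$ in every cell. A query asks whether $\omega_{v,i}=\ell$, for a cell and a literal of the algorithm's choice. Let $\mu$ be the uniform distribution on inputs. For $0<\theta\le1/4$ define
$$X_v^y(\omega)=\frac1{\sqrt d}\sum_{i=1}^d y(\omega_{v,i}),\qquad g(a)=\max\{-1,\min\{1,\theta a\}\}.$$
Call a random vector $x\in[-1,1]^R$ *$\kappa$-quiet* if
$$\sum_{1\le|S|\le\kappa R}\Big|\mathbb E\prod_{v\in S}x_v\Big|\le\frac1{100}.$$
The *planted distribution* $\nu$ draws $x$ and an independent uniform $y$. It then draws $\omega$ with density $\prod_v(1+x_v\,g(X_v^y))$ relative to $\mu$. This is a probability density because $g$ is odd and $|g|\le1$.

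**Theorem 5.** *For every $\kappa\in(0,1)$ there are $c_1,C_1>0$ such that the following holds. Suppose that $x$ is $\kappa$-quiet, $e^{-1/(2\theta^2)}\le(\kappa/100)^4$, $d\ge C_1$ and $q\ge C_1\log d$. Then every quantum algorithm with $T\le c_1Rd\sqrt s$ queries satisfies*
$$\Pr_\nu[\text{accept}]\le\Pr_\mu[\text{accept}]+1/10 .$$

Throughout the proof we put
$$\eta=\kappa/24,\qquad \gamma=2\eta^3,\qquad k=\gamma R,\qquad \xi=e^{-1/(2\theta^2)}\le\eta^4/200 .$$

We work in $L^2(\mu)$, which is a tensor product over the cells, and identify functions with multiplication operators. Let $P_{v,i}$ project onto the constant function $\mathbf 1$ in cell $(v,i)$. Put $N_v=\sum_i(I-P_{v,i})$ and $N=\sum_vN_v$. A *query projector* $\pi$ is the indicator of an event $\omega_{v,i}=\ell$. Within its cell it has rank one, and projects onto the unit vector $\sqrt{2s}\,1_\ell$. We write $1[W\ge a]$ for a spectral projector of a self-adjoint operator $W$.

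The state of the algorithm after $t$ queries, as a function of $\omega$, is a unit vector $\psi_t\in L^2(\mu)\otimes\mathcal A$, where $\mathcal A$ is the algorithm's space. The function $\psi_0$ is constant, and $\psi_{t+1}=U_{t+1}O\psi_t$ with $U_{t+1}$ a unitary on $\mathcal A$. The oracle $O$ is block diagonal in the query register, and each block is $I$ or $I-2\pi$.

### 3.1 Knowledge of one row

**Lemma 6.** *For each row $v$ and assignment $y$ there is an operator $0\preceq w_v^y\preceq I$ that acts only on row $v$, depends on $y$ only through the variables of that row, and satisfies:*

1. *$\pm g(X_v^y)\preceq3\eta I+(4/\eta)\,w_v^y$;*
2. *$\mathbb E_y\,w_v^y\preceq(\xi/\eta)I+N_v/(\eta^2d)$, and $\langle\mathbf 1,w_v^y\mathbf 1\rangle\le\xi/\eta$ for every $y$;*
3. *$\|[w_v^y,\pi]\|\le1/(\eta\sqrt{ds})$ for every query projector $\pi$.*

*Proof.* We omit $v$ and $y$. Let $\varphi_i=y(\omega_i)$, a $\pm1$-valued function of mean zero. On cell $i$ define
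$$Q_i=|\mathbf 1\rangle\langle\varphi_i|-|\varphi_i\rangle\langle\mathbf 1|,\qquad\beta_i=\tfrac12(\varphi_i+Q_i).$$
The operator $Q_i$ is skew-adjoint and has norm 1. Hence $\beta_i+\beta_i^*=\varphi_i$, $\|\beta_i\|\le1$ and $\beta_iP_i=0$. Put $b=d^{-1/2}\sum_i\beta_i$, so that $X=b+b^*$ and $b\mathbf 1=0$. Let $\chi(a)=\max\{\theta|a|-1,0\}=|g(a)-\theta a|$, and define
$$A=b^*b/\eta+\chi(X),\qquad w=A(A+\eta I)^{-1}.$$

(1) Expanding $(\eta I\mp b)^*(\eta I\mp b)\succeq0$ gives $\pm X\preceq\eta I+b^*b/\eta$. Therefore $\pm g(X)\preceq\eta I+A$. Take a unit vector $f$, and let $a=\|1[A>\eta]f\|$, so that $a^2\le2\langle f,wf\rangle$. Splitting $f$ along this projector and using $|g|\le1$, we get
$$|\langle f,g(X)f\rangle|\le2\eta+2a+a^2\le3\eta+2a^2/\eta\le3\eta+(4/\eta)\langle f,wf\rangle .$$

(2) We have $w\preceq A/\eta$. Each $\beta_i$ is linear in $y$, and different cells of a row use different variables. The cross terms therefore vanish on average, and
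$$\mathbb E_y\,b^*b=\frac1d\sum_i\mathbb E_y\,\beta_i^*\beta_i\preceq N_v/d .$$
If either $\omega$ or $y$ is fixed and the other is uniform, then $X$ is a normalized sum of $d$ independent uniform signs. In both cases
$$\mathbb E\,\chi(X)\le\theta\int_{1/\theta}^\infty2e^{-a^2/2}\,da\le\xi .$$
The case of fixed $\omega$ gives the first claim. The case of fixed $y$, with $b\mathbf 1=0$, gives the second.

(3) Only projectors in a cell $i$ of this row matter. The vector $\sqrt{2s}\,1_\ell$ has inner product $\pm1/\sqrt{2s}$ with both $\mathbf 1$ and $\varphi_i$, so $\|Q_i\pi\|=\|\pi Q_i\|=1/\sqrt s$. Since $\pi$ commutes with all functions, $\|[b,\pi]\|\le1/\sqrt{ds}$. With $F=(A+\eta I)^{-1}$ we have $w=I-\eta F$, and so
$$[w,\pi]=\eta F[A,\pi]F=F\big(b^*[b,\pi]+[b^*,\pi]b\big)F .$$
Finally, $\|F\|\le1/\eta$ and $\|bF\|^2\le\eta\|FAF\|\le1/4$. ∎

### 3.2 Knowledge of many rows

Let $W^y=\sum_vw_v^y$, a sum of commuting operators. Let
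$$\Lambda^y=\mathbb E_x\prod_v\big(1+x_v\,g(X_v^y)\big)\ge0$$
be the density of $\nu$ given $y$. The next lemma says that $\Lambda^y$ is harmless on states for which $W^y$ is small.

**Lemma 7.** *Let $\zeta=2^{1-\kappa R}$. For each $y$ there is an operator $\Xi\succeq0$ that commutes with $W^y$ and satisfies*
$$\Lambda^y\preceq1.01\,I+\Xi,\qquad\big\|\Xi\,1[W^y\le3k]\big\|\le\zeta,\qquad\langle\mathbf 1,\Xi\mathbf 1\rangle\le\zeta .$$

*Proof.* Expand $\Lambda^y$ as a sum over sets $S$ of rows. By quietness, the terms with $|S|\le\kappa R$ add up to at most $1.01$ pointwise.

Inequalities $\pm A_v\preceq B_v$ on separate tensor factors imply $\pm\bigotimes A_v\preceq\bigotimes B_v$. To see this, write $A_v=B_v^{1/2}C_vB_v^{1/2}$ with $\|C_v\|\le1$. By Lemma 6(1), the remaining terms are therefore bounded by
$$\Xi=\sum_{|S|>\kappa R}\ \prod_{v\in S}\big(3\eta I+(4/\eta)w_v^y\big).$$
On a joint eigenvector of the $w_v^y$ with $W^y\le3k$, the AM–GM inequality bounds the term for $S$ by
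$$\Big(3\eta+\frac{12k}{\eta|S|}\Big)^{|S|}\le(4\eta)^{|S|}.$$
In the product state $\mathbf 1$, the expectation of that term is at most $(3\eta+4\xi/\eta^2)^{|S|}\le(4\eta)^{|S|}$. Both claims now follow from
$$\sum_{j>\kappa R}\binom Rj(4\eta)^j\le\sum_{j>\kappa R}(4e\eta/\kappa)^j\le\zeta .\qquad∎$$

Next we show that $W^y$ is rarely large when the algorithm runs on a uniform input.

**Lemma 8.** *If $c_1$ is small enough and $C_1$ is large enough in terms of $\kappa$, then for all $t\le T$,*
$$\mathbb E_y\big\|1[W^y\ge k/2]\,\psi_t\big\|^2\le1/d .$$

*Proof.* Put $\delta_0=\eta^2\gamma/400$, and define
$$H_v=1[N_v>\delta_0d],\qquad w_v^\circ=(I-H_v)\,w_v^y\,(I-H_v).$$
Let $H=\sum_vH_v$ and $W^\circ=\sum_vw^\circ_v$. These two operators commute. We bound their tails separately and then compare them with $W^y$.

*The tail of $H$.* On one cell we have $2^{I-P}=2I-P$, and
$$(2I-P)(I-2\pi)(2I-P)^{-1}=I-2\pi+2[P,\pi](2I-P)^{-1}.$$
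Since $\|P\pi\|=1/\sqrt{2s}$, it follows that $\|2^NO2^{-N}\|\le1+3/\sqrt s$. As $N\psi_0=0$, we get
$$\langle\psi_t,e^N\psi_t\rangle\le\|2^N\psi_t\|^2\le e^{6t/\sqrt s}.$$
Now $N\succeq\delta_0dH$, and these operators commute. For $c_1\le\delta_0\gamma/192$, Markov's inequality gives
$$\|1[H>k/16]\psi_t\|^2\le e^{-\delta_0dk/32}.\tag{1}$$

*The tail of $W^\circ$.* Lemma 6(2) gives $\mathbb E_yw_v^\circ\preceq(\xi/\eta+\delta_0/\eta^2)I\preceq(\gamma/200)I$. Within a bundle $\mathcal B$, the operators $w_v^\circ$ depend on disjoint parts of $y$. Using $e^a\le1+2a$ on $[0,1]$, we obtain
$$\mathbb E_y\exp\Big(\sum_{v\in\mathcal B}w_v^\circ\Big)\preceq\bigotimes_{v\in\mathcal B}\big(I+2\,\mathbb E_yw_v^\circ\big)\preceq e^{\gamma q/100}I .$$
The operator $qW^\circ/R$ is the average of the commuting bundle sums. By convexity, as in [Jan04], also $\mathbb E_y\exp(qW^\circ/R)\preceq e^{\gamma q/100}I$. Hence
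$$\mathbb E_y\|1[W^\circ>k/16]\psi_t\|^2\le e^{-\gamma q/20}.\tag{2}$$

*Comparison.* Splitting a vector along $H_v$ shows that $w_v^y\preceq2(w_v^\circ+H_v)$. Since $2^a\le1+a$ on $[0,1]$,
$$2^{W^y}\preceq\bigotimes_v(I+w_v^y)\preceq\bigotimes_v(I+2w_v^\circ+2H_v)\preceq e^{2(W^\circ+H)}.$$
For the projector $\Pi=1[W^\circ\le k/16]\,1[H\le k/16]$, this gives
$$\|1[W^y\ge k/2]\,\Pi\psi_t\|^2\le2^{-k/2}e^{k/4}\le e^{-k/12}.\tag{3}$$

Equations (1) and (2) bound $\mathbb E_y\|(I-\Pi)\psi_t\|^2$. Since $k\ge\gamma q$, the quantity in the lemma is at most $6e^{-\delta_0\gamma q/32}$. This is at most $1/d$ for large $C_1$. ∎

### 3.3 Proof of Theorem 5

Taking $C_1$ large, we may assume that $k\ge2$ and $\zeta,1/d\le10^{-5}$. Fix a smooth function $f:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\Gamma^y=f(W^y/k)$.

We first bound the commutator of $\Gamma^y$ with a query. Write $f$ as a Fourier integral and use $\|[e^{iaW},\pi]\|\le|a|\,\|[W,\pi]\|$. By Lemma 6(3), there is an absolute constant $C$ with
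$$\|[\Gamma^y,\pi]\|\le\frac C{k\eta\sqrt{ds}} .$$
If $\pi$ acts on row $v$, then $W^y-w_v^y$ commutes with both $\pi$ and $\Gamma^y$. On its eigenspace with eigenvalue $a$, we have $\Gamma^y=I$ if $a\le k-1$, and $\Gamma^y=0$ if $a\ge2k$. So the commutator is supported on the eigenspaces with $k-1<a<2k$, and there $k/2\le W^y\le3k$. Applying this to each block of $O$, we find that $[\Gamma^y,O]\psi_t$ lies in the range of $1[W^y\le3k]$, and that
$$\|[\Gamma^y,O]\psi_t\|\le\frac{2C}{k\eta\sqrt{ds}}\,\big\|1[W^y\ge k/2]\psi_t\big\| .\tag{4}$$

For a family $\phi=(\phi^y)$ of vectors, define the seminorm
$$\|\phi\|_*^2=\mathbb E_y\langle\phi^y,\Lambda^y\phi^y\rangle .$$
Both $O$ and $U_t$ preserve it, because they act unitarily for each fixed $\omega$. Let $e_t^y=(I-\Gamma^y)\psi_t$. Since $\Gamma^y$ commutes with $U_{t+1}$,
$$e^y_{t+1}=U_{t+1}\big(Oe^y_t-[\Gamma^y,O]\psi_t\big).$$
Combining (4) with Lemmas 7 and 8 gives
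$$\|e_{t+1}\|_*\le\|e_t\|_*+\frac{3C}{k\eta\,d\sqrt s}.$$
For the initial term, $\Xi$ commutes with $\Gamma^y$, so $\langle e_0^y,\Xi e_0^y\rangle\le\langle\mathbf 1,\Xi\mathbf 1\rangle\le\zeta$. With Lemma 8 this gives $\|e_0\|_*^2\le1.01/d+\zeta\le10^{-4}$. For small $c_1$ we conclude that $\|e_T\|_*\le0.02$.

Let $\Pi_{\rm acc}$ be the accepting projector on $\mathcal A$. It commutes with $\Gamma^y$, and the range of $\Gamma^y$ lies in that of $1[W^y\le3k]$. By Lemma 7,
$$\sqrt{\Pr_\nu[\text{accept}]}=\|\Pi_{\rm acc}\psi_T\|_*\le\|\Gamma\,\Pi_{\rm acc}\psi_T\|_*+0.02\le1.01\sqrt{\Pr_\mu[\text{accept}]}+0.02 .$$
Squaring proves the theorem. ∎

## 4 Random graphs with a discrepancy gap

We now turn the input into a bipartite graph whose discrepancy distinguishes $\mu$ from $\nu$.

Let $\rho$ be the largest power of two below $c\theta^{24}$, and let $\kappa=c'\rho^5$, where $c,c'>0$ are sufficiently small absolute constants. Since $\kappa$ is polynomial in $\theta$, we can fix $\theta$ so small that $e^{-1/(2\theta^2)}\le(\kappa/100)^4$. In this section, the constants in $O(\cdot)$ do not depend on $\theta$ or $\rho$.

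Let $R,d,q$ be powers of two, and put $K=\rho R$ and $r=K/q$. We assume that $d$ exceeds a sufficiently large constant and that
$$C_1\log d\le q\le d,\qquad ds\le\rho r.\tag{5}$$

### 4.1 The construction

Take six disjoint sets $J_1,\dots,J_6$ of $K$ variables each, and let $L$ be the set of their $12K$ literals. Each row has six *lists* of $d$ literals. For $j\le5$, split $J_j$ into $d$ equal classes. List $j$ of each row contains one independent uniform literal from each class.

The sixth list of row $v$ is the input $(\omega_{v,1},\dots,\omega_{v,d})$, with $J=J_6$. To define the cells, identify $J_6$ with $\mathbb F_q\times\mathbb F_r$ and fix an $\mathbb F_2$-linear surjection $\phi:\mathbb F_r\to\mathbb F_q$. Index the rows by $v=(a,a',\iota)\in\mathbb F_q\times\mathbb F_r\times[1/\rho]$, and let
$$J(v)=\{(a+\phi(a'u),u):u\in\mathbb F_r\}.$$
Split $J(v)$ into $d$ equal classes. Cell $(v,i)$ receives an independent uniform $s$-element subset of the $i$-th class. The $q$ rows with the same $(a',\iota)$ have disjoint sets $J(v)$, and they form a bundle.

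The first five lists and the variable sets of the cells make up the *frame*. We will fix a frame and reveal it to the algorithm.

For a vector $\sigma$ of signs, $\bar\sigma_Z$ denotes its average over $Z$. If $Z$ is a set of variables, the average is over their literals. For a uniformly random row, the values $a+\phi(a'u)$, $u\in\mathbb F_r$, are uniform and pairwise independent. So every $\sigma\in\{\pm1\}^L$ satisfies
$$\frac1R\sum_v\big(\bar\sigma_{J(v)}-\bar\sigma_{J_6}\big)^2\le\frac1r.\tag{6}$$

To define $x$, draw a uniform assignment $z$ to $J_1\cup\dots\cup J_5$. Let $X_{v,j}$ be $d^{-1/2}$ times the sum of the values under $z$ of list $j$ of row $v$. Put
$$x_v=\prod_{j=1}^5g(X_{v,j}).$$
We also write $X_{v,6}=X_v^y$.

**Lemma 9.** *With probability at least $9/10$ over the frame, $x$ is $\kappa$-quiet.*

*Proof.* Fix a set $S$ of $t$ rows. Then $\mathbb E_z\prod_{v\in S}x_v=A_1\cdots A_5$, where $A_j=\mathbb E_z\prod_{v\in S}g(X_{v,j})$. As functions of the frame, the $A_j$ are independent and identically distributed.

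Let $G(u)=g(d^{-1/2}\sum_iu_i)$ on $\{\pm1\}^d$. For two independent assignments $z,z'$ to $J_1$, let $\varrho_i$ be the average of $z_jz'_j$ over class $i$. Averaging over the lists and expanding $G$ in its Fourier series gives
$$\mathbb E\,A_1^2=\mathbb E_{z,z'}\,p^{\,t},\qquad\text{where}\quad p=\sum_{Z\subseteq[d]}\widehat G(Z)^2\prod_{i\in Z}\varrho_i .$$
Since $G$ is odd, $\mathbb Ep=0$. Since $g$ is 1-Lipschitz, $\sum_{Z\ni i}\widehat G(Z)^2\le1/d$. Flipping one of the $K$ independent signs $z_jz_j'$ changes one $\varrho_i$ by $2d/K$, and so changes $p$ by at most $2/K$.

McDiarmid's inequality gives $\Pr[|p|>a]\le2e^{-Ka^2/2}$. Thus $\mathbb E|p|^t\le(Ct/K)^{t/2}$ for an absolute constant $C$, and $\mathbb E|A_1|\le(Ct/K)^{t/4}$. The sum in the definition of quietness therefore has expectation at most
$$\sum_{1\le t\le\kappa R}\Big(\frac{eR}t\Big)^t\Big(\frac{Ct}K\Big)^{5t/4}\le\sum_{t\ge1}\Big(\frac{e^4C^5\kappa}{\rho^5}\Big)^{t/4}.$$
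This is at most $10^{-3}$ for small $c'$. Markov's inequality finishes the proof. ∎

### 4.2 The gap

Let $U$ be the set of pairs $(v,\alpha)$, where $v$ is a row and $\alpha\in\{\pm1\}^6$ satisfies $\prod_j\alpha_j=1$. Thus $|U|=32R$. The bipartite graph $B_\omega$ on $U\cup L$ joins $(v,\alpha)$ to the literal $\alpha_j\ell$, for every $j$ and every $\ell$ in list $j$ of row $v$. It is simple and has $M=6d|U|$ edges.

For $\sigma\in\{\pm1\}^{U\cup L}$, define the discrepancy
$$D(\sigma)=\sum_{\{a,b\}\in B_\omega}\sigma_a\sigma_b-M\,\bar\sigma_U\bar\sigma_L ,$$
and put
$$\Delta=10^{-4}\theta^6R\sqrt d,\qquad\tau=|U|\sqrt{12d/\pi}+\Delta .$$
Call $\omega$ *low* if $|D(\sigma)|\le\tau$ for all $\sigma$. Call it *high* if some $\sigma$ has $\bar\sigma_U=\bar\sigma_L=0$ and $D(\sigma)\ge\tau+\Delta$.

**Lemma 10.** *For a random frame, an input drawn from $\mu$ is low with probability at least $0.99$, and an input drawn from $\nu$ is high with probability at least $0.99$.*

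*Proof.* We use a consequence of the $L^1$ Berry–Esseen theorem [Gol10]. If $Y$ is a sum of independent mean-zero variables bounded by 2 in absolute value, then
$$\mathbb E|Y|=\sqrt{2\operatorname{Var}(Y)/\pi}+O(1).\tag{7}$$
Let $h_{v,\alpha}$ be the sum of $\sigma$ over the neighbors of $(v,\alpha)$. Then
$$D(\sigma)=\sum_{(v,\alpha)\in U}\sigma_{v,\alpha}\,(h_{v,\alpha}-6d\bar\sigma_L).$$

*Uniform inputs.* With a random frame, all $6Rd$ list entries are independent, and each is uniform on the literals of its class. Fix $\sigma$ on $L$. Each $h_{v,\alpha}$ is a sum of $6d$ independent signs, and
$$\mathbb Eh_{v,\alpha}-6d\bar\sigma_L=d\,(\bar\sigma_{J(v)}-\bar\sigma_{J_6}).$$
By (5) and (6), for every choice of $\sigma$ on $U$,
$$|D(\sigma)|\le\sum_{v,\alpha}|h_{v,\alpha}-\mathbb Eh_{v,\alpha}|+32\sqrt\rho\,R\sqrt d .$$
By (7), the sum has expectation at most $|U|\sqrt{12d/\pi}+O(R)$. Changing one list entry changes it by at most 64. By McDiarmid's inequality, it exceeds its expectation by more than $O(\sqrt{RdK})$ with probability at most $e^{-13K}$. A union bound over the $2^{12K}$ choices of $\sigma$ on $L$ shows that, with probability at least $0.99$,
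$$\max_\sigma|D(\sigma)|\le|U|\sqrt{12d/\pi}+O(R)+O(\sqrt\rho\,R\sqrt d)\le\tau .$$

*Planted inputs.* Condition on $y$ and $z$, and let $\sigma$ give each literal its value. Then $\bar\sigma_L=0$ and $h_{v,\alpha}=\sqrt d\sum_j\alpha_jX_{v,j}$. Let $\sigma_{v,\alpha}$ be the sign of $h_{v,\alpha}$, or $\alpha_1$ if $h_{v,\alpha}=0$. This choice is odd in $\alpha$. So $\bar\sigma_U=0$ and $D(\sigma)=\sum_{v,\alpha}|h_{v,\alpha}|$.

The rows are independent. Let $X,X_1,\dots,X_6$ be independent normalized sums of $d$ uniform signs. The vector $(X_{v,j})_j$ has density $1+\prod_jg(X_j)$ relative to the law of $(X_1,\dots,X_6)$. Because $\prod_j\alpha_j=1$, the same holds for $(\alpha_jX_{v,j})_j$. By (7),
$$\mathbb E|h_{v,\alpha}|\ge\sqrt{12d/\pi}-O(1)+\sqrt d\;\mathbb E\Big[\Big|\sum_jX_j\Big|\prod_jg(X_j)\Big].$$
We have $|a|=\pi^{-1}\int_{\mathbb R}(1-\cos ta)\,t^{-2}dt$. Since $g$ is odd, $\mathbb E[g(X)e^{itX}]=i\,\mathbb E[g(X)\sin tX]$. As $i^6=-1$, it follows that
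$$\mathbb E\Big[\Big|\sum_jX_j\Big|\prod_jg(X_j)\Big]=\frac1\pi\int_{\mathbb R}\frac{\big(\mathbb E[g(X)\sin tX]\big)^6}{t^2}\,dt .$$
For $0\le t\le1$, the bounds $|g(a)-\theta a|\le\theta^3|a|^3$ and $\mathbb EX^4\le3$ give
$$\mathbb E[g(X)\sin tX]\ge\theta(t-t^3/2)-3\theta^3t\ge\theta t/4 .$$
The right side of the preceding identity is therefore at least $2(\theta/4)^6/(5\pi)$. Hence
$$\mathbb ED(\sigma)\ge|U|\sqrt{12d/\pi}+3\Delta-O(R).$$
The density in each row is at most 2, so $D(\sigma)$ has variance $O(Rd)$. Chebyshev's inequality now shows that $D(\sigma)\ge\tau+\Delta$ with probability at least $0.99$. ∎

**Proposition 11.** *There is a frame for which distinguishing low inputs from high inputs, with success probability $0.65$, requires $\Omega(Rd\sqrt s)$ quantum queries.*

*Proof.* By Lemmas 9 and 10 and Markov's inequality, some frame makes $x$ $\kappa$-quiet and satisfies both $\Pr_\mu[\text{low}]\ge0.9$ and $\Pr_\nu[\text{high}]\ge0.9$. A successful algorithm then accepts with probability at least $0.585$ under $\nu$ and at most $0.415$ under $\mu$. Apply Theorem 5. ∎

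## 5 From discrepancy to cut problems

Fix such a frame. From now on, implicit constants may depend on $\theta$ and $\rho$. Let $n$ be even with $n/512<R\le n/256$, and assume that $d/n$ is below a sufficiently small constant. The set $V_0=U\cup L$ has even size $n_0\le n/4$.

For each problem we form a simple unweighted graph $G_\omega$ on $n$ vertices. It consists of $B_\omega$ and $O(nd)$ fixed edges, none of which joins $U$ to $L$.

### 5.1 Maximum cut

**Lemma 12.** *The fixed edges can be chosen so that, for some $a=O(nd)$ independent of $\omega$, the maximum cut of $G_\omega$ is at most $a$ for low inputs and at least $a+\Delta/4$ for high inputs.*

*Proof.* If $Z$ is a vertex set and $|Z|\le E\le|Z|^2/2$, there is a simple graph on $Z$ in which, for all sign vectors $\sigma$,
$$\sum_{\text{edges }\{b,b'\}}\sigma_b\sigma_{b'}=E\,\bar\sigma_Z^2+O(\sqrt{|Z|E}),$$
with an absolute implicit constant. To see this, include each edge with probability $2E/|Z|^2$, and apply Bernstein's inequality and a union bound. Taking $\sigma$ constant shows that the graph has $O(E)$ edges.

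Place such graphs on $U$ and on $L$, with $E_U=\sqrt\rho\,M$ and $E_L=M/\sqrt\rho$. Leave the other $n-n_0$ vertices isolated. The two error terms add up to at most an absolute constant times $\rho^{1/4}R\sqrt d$. By the choice of $\rho$, this is at most $\Delta/4$.

The number $m_0$ of edges of $G_\omega$ does not depend on $\omega$. The cut defined by $\sigma$ has value $(m_0-Q(\sigma))/2$, where
$$\Big|Q(\sigma)-D(\sigma)-\big(M\bar\sigma_U\bar\sigma_L+E_U\bar\sigma_U^2+E_L\bar\sigma_L^2\big)\Big|\le\Delta/4 .$$
The expression in parentheses is nonnegative, because $E_UE_L=M^2$. For a low input, $Q(\sigma)\ge-\tau-\Delta/4$ for all $\sigma$. For a high input, negate the witnessing $\sigma$ on $U$. This gives $Q(\sigma)\le-\tau-3\Delta/4$. Take $a=(m_0+\tau)/2+\Delta/8$. ∎

### 5.2 Sparsest cut and minimum bisection

**Lemma 13.** *The fixed edges and a number $\lambda=\Theta(d/n)$, independent of $\omega$, can be chosen so that $\Phi(S)=\mathrm{val}(S)-\lambda|S||\bar S|$ has the following properties.*

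1. *For low inputs, $\Phi(S)\ge0$ for all $S$.*
2. *For high inputs, some $S$ with $|S|=n/2$ has $\Phi(S)\le-\Delta/2$.*
3. *For every input, $\Phi(S)<0$ implies $|S|,|\bar S|\ge3n/16$.*

*Proof.* Divide the vertices outside $V_0$ into two *hubs*, each of size $h=(n-n_0)/2\ge3n/8$. Let $t=C_2d$, where $C_2$ is a large integer constant. Join each vertex of $V_0$ to $t$ vertices of each hub, spreading these edges evenly. Each hub vertex receives at most $t$ of them.

Inside each hub, put a simple graph with $O(th)$ edges in which every set $Z$ of at most $h/2$ vertices has at least $3t|Z|$ outgoing edges. Such a graph exists by the following standard argument. Let each vertex choose $Ct$ distinct random neighbors. By the Chernoff–Hoeffding bound, more than three quarters of the choices made by $Z$ stay in $Z$ with probability at most $(|Z|/(eh))^{\Omega(Ct|Z|)}$. For a large constant $C$, a union bound over $Z$ applies.

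Define $\lambda$ by
$$\lambda n^2/4=tn_0+(M-\tau)/2 .$$
We have $0\le\tau\le M\le6dn_0$, and both $|U|$ and $|L|$ are $\Theta(n)$. So for large $C_2$,
$$\lambda n\le t+3d\le2t,\qquad\lambda|U||L|\ge M/2.\tag{8}$$

Given $S$, move the minority part of each hub to the side of its majority, and call the result $S'$. Suppose that $j$ vertices move. The cut loses at least $3tj$ edges inside the hubs and gains at most $tj$ other edges. The term $\lambda|S||\bar S|$ changes by at most $\lambda nj\le2tj$. Hence $\Phi(S)\ge\Phi(S')$.

Suppose that both hubs lie on the same side of $S'$. By symmetry we may take $S'\subseteq V_0$. Then $\Phi(S')\ge2t|S'|-\lambda n|S'|\ge0$. So $\Phi(S)<0$ forces $S'$ to separate the hubs, in which case $|S|,|\bar S|\ge h/2$. This proves (3).

Suppose instead that $S'$ separates the hubs, and let $\sigma$ be its sign vector on $V_0$. Exactly $tn_0$ edges between $V_0$ and the hubs are cut. Therefore
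$$\Phi(S')=\frac{\tau-D(\sigma)}2+\Big[\frac\lambda4\big(|U|\bar\sigma_U+|L|\bar\sigma_L\big)^2-\frac M2\,\bar\sigma_U\bar\sigma_L\Big].$$
The bracket is clearly nonnegative when $\bar\sigma_U\bar\sigma_L\le0$. Otherwise it is nonnegative by (8) and $(a+b)^2\ge4ab$. This proves (1). For a high input, the witnessing $\sigma$ makes the bracket zero and defines a bisection, which proves (2). ∎

### 5.3 Proofs of the main results

*Proof of Theorem 1.* Let $c_2>0$ be a small constant, and choose the parameters as follows:

- $R$ is the power of two in $(n/512,n/256]$;
- $d$ is the largest power of two that is at most $c_2/\varepsilon^2$;
- $q$ is the smallest power of two that is at least $C_1\log d$;
- $s=\lfloor m\varepsilon^2/n\rfloor\ge1$.

Then $ds\le c_2m/n\le c_2n/\log(1/\varepsilon)$. On the other hand, $\rho r=\rho^2R/q=\Omega(n/\log(1/\varepsilon))$, with a constant that does not depend on $c_2$. For small $c_2$, this gives $ds\le\rho r$ and makes $d/n$ as small as required. We then choose $\varepsilon_0$ small enough that $d$ is large and $q\le d$. So (5) holds.

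Since $\Delta=\Theta(n\sqrt d)$, Lemmas 12 and 13 separate the optima on low and high inputs by a factor
$$1+\Omega(1/\sqrt d)=1+\Omega(\varepsilon/\sqrt{c_2}).$$
For small $c_2$, an $\varepsilon$-approximation therefore distinguishes the two cases.

The edges that depend on $\omega$ lie among the $64Rds$ pairs $\{(v,\alpha),\ell\}$ with $\ell\in\Sigma_{v,i}$ for some $i$. Such a pair is an edge exactly when $\omega_{v,i}=\alpha_6\ell$. With the other edges of $G_\omega$, there are $O(nds)=O(c_2m)$ possible edges, which is at most $m$ for small $c_2$. Extend them to a fixed set of exactly $m$ edges. Give weight 1 to the edges of $G_\omega$ and weight 0 to the rest.

A query in either model can now be simulated with $O(1)$ queries to $\omega$. Proposition 11 gives the lower bound $\Omega(Rd\sqrt s)=\Omega(\sqrt{mn}/\varepsilon)$. ∎

If strictly positive weights are required, replace weight 0 by $1/n^2$. This changes each cut by at most $|S||\bar S|/n^2$ and preserves the gaps.

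The bound also holds for finding a cut whose objective value is within $1\pm\varepsilon$ of the optimum. Given a cut $S$, its value is a known number plus a sum, over the $Rd$ cells, of numbers in $[0,32]$. Reading $O(d)$ random cells estimates it to within $\Delta/100$ with probability $0.99$. This costs $O(ds)=o(Rd\sqrt s)$ queries, since $s\le R$.

For small $c_2$, this accuracy separates low from high inputs. For maximum cut, the cut returned on a high input has value at least $a+\Delta/8$. For the other two problems it has $\mathrm{val}(S)/(|S||\bar S|)\le\lambda-\Delta/n^2$, and so $\Phi(S)\le-\Delta/7$ by Lemma 13(3).

*Proof of Corollary 2.* The upper bounds follow by solving the problem exactly on the sparsifier of [AdW19].

For the lower bound in the array model, Theorem 1 covers $m\le n^2/\log(1/\varepsilon)$. For larger $m$, apply it with
$$m'=\lfloor n^2/\log(1/\varepsilon)\rfloor,\qquad\varepsilon'=\max\{\varepsilon,\sqrt{n/m'}\},$$
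and pad with edges of weight 0. Since $\varepsilon^2\ge2/n$, we have $\varepsilon'\le\varepsilon\sqrt{\log(1/\varepsilon)}$. The resulting bound is $\Omega(\sqrt{mn}/(\varepsilon\log(1/\varepsilon)))$.

For the matrix model take $m=\binom n2$. In that model, a graph with weights 0 and 1 is an unweighted graph. ∎

*Proof of Theorem 3.* Use the parameters of Theorem 1 with $m=\lceil n/\varepsilon^2\rceil$. Then $m\le n^2/\log(1/\varepsilon)$ and $s=1$. Each cell has one known variable, and the input determines only its sign.

A cell of row $v$ gives one neighbor to each vertex $(v,\alpha)$, and exactly 16 neighbors to each of the two literals of its variable. Reserve fixed array positions for these neighbors. All degrees of $G_\omega$ are then independent of $\omega$, and each array entry depends on at most one cell. Array queries to the unweighted graph $G_\omega$ can thus be simulated with $O(1)$ queries to $\omega$. Proposition 11 gives $\Omega(Rd)=\Omega(n/\varepsilon^2)$. ∎

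*Proof of Corollary 4.* Take the maximum cut instance of Theorem 3 on $n'$ vertices, with $\varepsilon=\sqrt{(\log n')/n'}$. It requires $\Omega(n'^2/\log n')$ matrix queries, and its gap is $\Delta/4=\Omega(n'^{3/2}/\sqrt{\log n'})$. Choose an even $n'=\Theta(\delta^{-2}/\log(1/\delta))$ with $n'\le n$, such that this gap is at least $10\delta n'^2$.

Replace each vertex by $b=\lfloor n/n'\rfloor$ copies and each edge by a complete bipartite graph, and add isolated vertices to reach $n$. The value of a cut is multilinear in the fractions of copies that it places in $S$. So the maximum cut is multiplied by exactly $b^2$, and the gap becomes at least $2.5\,\delta n^2$. The number of queries required is $\Omega(n'^2/\log n')=\Omega(\delta^{-4}/\log^3(1/\delta))$. ∎

## References

[AdW19] Simon Apers and Ronald de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. In *FOCS*, 2020. arXiv:1911.07306

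[AL21] Simon Apers and Troy Lee. Quantum complexity of minimum cut. In *CCC*, 2021. arXiv:2011.09823

[AMSS24] Simon Apers, Frédéric Magniez, Sayantan Sen, and Dániel Szabó. Quantum property testing in sparse directed graphs. arXiv:2410.05001, 2024.

[Bel26] Aleksandrs Belovs. Tight quantum lower bound for $k$-distinctness. arXiv:2604.05133, 2026.

[BK26] Itamar Bender and Robert Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[BKW20] Afonso S. Bandeira, Dmitriy Kunisky, and Alexander S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In *ITCS*, 2020.

[BOT02] Andrej Bogdanov, Kenji Obata, and Luca Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. In *FOCS*, 2002.

[BŠ13] Aleksandrs Belovs and Robert Špalek. Adversary lower bound for the $k$-sum problem. In *ITCS*, 2013.

[DHHM06] Christoph Dürr, Mark Heiligman, Peter Høyer, and Mehdi Mhalla. Quantum query complexity of some graph problems. *SIAM Journal on Computing*, 35(6):1310–1328, 2006.

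[Fei02] Uriel Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

[GGR98] Oded Goldreich, Shafi Goldwasser, and Dana Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4):653–750, 1998.

[GHP26] Sumegha Garg, Songhua He, and Periklis A. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104, 2026.

[Gol10] Larry Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4):1672–1689, 2010.

[He26] Songhua He. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

[Jan04] Svante Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.

[LRL26] Tianhang Lu, Runtian Ren, and Shengcai Liu. Tight quantum query bounds for minimum cut and multicut on dense graphs. arXiv:2611.17845, 2026.

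[Špa08] Robert Špalek. The multiplicative quantum adversary. In *CCC*, 2008.

[Zha19] Mark Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In *CRYPTO*, 2019.
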